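# BAYESIAN VARIABLE SELECTION FOR GENERALIZED LINEAR MODELS: CONVERGENCE RATES FROM ONE LIPSCHITZ BOUND

Claude

*Autonomous unpublished manuscript*

Jiang [*Ann. Statist.* **35** (2007) 1487–1511] obtained Hellinger convergence rates for Bayesian variable selection when the number of explanatory variables may far exceed the sample size. His main theorem concerns generalized linear models with one natural parameter, bounded covariates and true coefficients of bounded $\ell_1$ norm. The prior must put enough mass near the truth and very little on large models or large coefficients. We give a short, self-contained proof under the same assumptions, for both general and normal priors. The proof rests on one estimate: outside an event of probability at most $e^{-4n}$, the log likelihood is Lipschitz in the coefficients on each $\ell_1$ ball, with a nonrandom constant. This estimate controls both the denominator and the numerator of the posterior. No test between sets of densities, Kullback–Leibler neighborhood or general posterior convergence theorem is used. The constants for general priors are slightly improved.

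**1. Introduction.** In Bayesian variable selection (BVS) for a generalized linear model (GLM), a prior is placed on a subset $\gamma$ of $K_n$ candidate variables and on the coefficients $\beta_\gamma$ of that subset. Each pair $(\gamma,\beta_\gamma)$ determines a fitted density $p$. Jiang [6] showed that, even if $K_n\gg n$, the posterior given the data $D^n$ can concentrate near the true density $p^*$ in the Hellinger distance $d$. For bounded covariates, true coefficients of bounded $\ell_1$ norm and a prior suitably matched to the rate $\varepsilon_n$, the strongest form of his conclusion is

$$E^*\pi[d(p,p^*)>\varepsilon_n\mid D^n]\le e^{-c_1n\varepsilon_n^2}\tag{1}$$

for some $c_1>0$ and all large $n$. Theorem 1 of [6] states this for a normal prior. It is deduced from Theorem 4 of [6], which treats general priors. The purpose of this paper is to prove both theorems by a more elementary argument.

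The original proof has four main ingredients:

- a device that handles a whole Hellinger ball of alternatives at once;
- a lower bound for the marginal likelihood in terms of a divergence;
- an estimate of the $\chi^2$ divergence near the true GLM;
- a Kullback–Leibler estimate that turns a grid of coefficients into a Hellinger cover.

The first two enter through a general proposition in the style of Ghosal, Ghosh and van der Vaart [3], whose proof is left to a technical report. We replace all four by one bound on the increments of the observed log likelihood. The idea is easiest to see for Poisson regression.

EXAMPLE. Let $y$ given $x$ be Poisson with mean $\exp(x^T\beta^*)$, where $|x_j|\le1$ and the $\ell_1$ norm $|\beta^*|$ is at most $B_0$. On the ball $|\beta|\le R$, the log likelihood has Lipschitz constant at most

$$\sum_{i=1}^n y^{(i)}+ne^R.$$

The responses are unbounded, but only their sum appears, and their true means are at most $e^{B_0}$. By Markov's inequality applied to $\exp(\sum_i y^{(i)})$, the sum is at most $(4+2e^{B_0})n$ with probability at least $1-e^{-4n}$. On that event the likelihood cannot drop much near $\beta^*$, which bounds the denominator of the posterior. It also cannot rise much between the points of a fine grid, which reduces the numerator to finitely many likelihood ratios. The term $e^R$ forces a very fine grid, but only the logarithm of the number of grid points affects the rate.

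Several authors have simplified the general theory. Walker [12] and Walker, Lijoi and Prünster [13] replace tests by a martingale argument with predictive densities. Zhang [15] uses an information inequality together with upper brackets. Jiang [7] gives explicit formulas, proved with minimax tests against convex sets. These are the shortest alternative routes toward (1) that we know. Each needs its own general inequality, then a divergence estimate near the truth, and then a cover or bracketing of the GLM densities. Later work on sparse GLM, such as Jeong and Ghosal [4] and Lee, Chae and Martin [8], treats exactly sparse coefficients under different assumptions, and its contraction arguments build on the general theory of [3].

The individual devices used below are known. Discretizing a likelihood goes back at least to Wald [11]. Shen and Wasserman [10] bound the posterior numerator by a supremum of likelihood ratios, using the bracketing inequality of Wong and Shen [14]. For countably many alternatives the Hellinger affinity alone suffices, as in Section 2 of Birgé [2]. Bounding a posterior probability by its square root is taken from [12, 13], and the treatment of a set of small prior mass is the one in Barron, Schervish and Wasserman [1]. A net combined with an event controlling a random Lipschitz constant is also familiar in parametric problems; Ohnishi and Li [9] give a recent Bayesian instance.

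Within BVS, Jiang [5] proved consistency for binary responses by bracketing. Section 7 of [6] notes that this method does not carry over directly to unbounded responses. Our contribution is to show that a direct Lipschitz argument does cover every one-parameter GLM in the bounded-covariate framework of [6]. Its constant is governed by the function $D(\cdot)$ already present in the hypotheses, and it also supplies the lower bound for the denominator.

Sections 2–5 give the setting and the statements. All proofs are in Section 6, which uses no result from the papers cited above.

**2. Notation and framework.** We write $|v|$ for the $\ell_1$ norm of a vector $v$, and $a_n\prec b_n$ when $a_n/b_n\to0$. As in [6], the model is built from a fixed family

$$f(y,h)=\exp\{a(h)y+b(h)+c(y)\},\qquad h\in\Re,$$

of probability densities with respect to a measure $\nu_y$. The functions $a$ and $b$ are continuously differentiable, and $a'$ never vanishes. The mean function is $\psi=-b'/a'$. Examples are logistic, probit, Poisson and exponential regression, and normal regression with known variance. For $R\ge0$, put

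$$A(R)=\sup_{|h|\le R}|a'(h)|,\qquad \Psi(R)=\sup_{|h|\le R}|\psi(h)|,\qquad D(R)=1+RA(R)\Psi(R).$$

The covariate vector $x\in\Re^{K_n}$ has law $\nu_x$. Each $\beta\in\Re^{K_n}$ gives a density $p=p_\beta=f(y,x^T\beta)$ with respect to $\nu_x\times\nu_y$. The data $D^n=(x^{(i)},y^{(i)})_{i=1}^n$ are i.i.d. from $p^*=p_{\beta^*}$, and $P^*$ and $E^*$ refer to this law. Both $\nu_x$ and $\beta^*$ may depend on $n$. Throughout, we assume that

$$|x_j|\le1\ \text{ for all }j,\qquad |\beta^*|\le B_0\ \text{ for all }n,\tag{2}$$

for some constant $B_0$. The second bound follows from the assumption $\lim_n\sum_j|\beta_j^*|<\infty$ in [6]. The Hellinger distance is given by $d(p,p^*)^2=\iint(\sqrt p-\sqrt{p^*})^2\,d\nu_y\,d\nu_x$.

A model is a set $\gamma\subset\{1,\ldots,K_n\}$, of size $|\gamma|$. The prior $\pi$, which may depend on $n$, is a probability distribution for $(\gamma,\beta_\gamma)$. We extend $\beta_\gamma$ to $\beta\in\Re^{K_n}$ by zeros. The posterior is

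$$\pi[F\mid D^n]=\frac{\int_FL\,d\pi}{\int L\,d\pi},\qquad L(\beta)=\prod_{i=1}^n\frac{p_\beta(x^{(i)},y^{(i)})}{p^*(x^{(i)},y^{(i)})}.$$

Expanding the square in the definition of $d$ gives $\iint\sqrt{pp^*}=1-d(p,p^*)^2/2$. Hence, by independence,

$$E^*L(\beta)=1,\qquad E^*L(\beta)^{1/2}=\{1-d(p_\beta,p^*)^2/2\}^n\le e^{-nd(p_\beta,p^*)^2/2}.\tag{3}$$

**3. The normal prior.** The specific prior of [6] depends on an integer $r_n$ and a size limit $\bar r_n$ with $1\le r_n\le\bar r_n<K_n$. With $\lambda_n=r_n/K_n$, it is

$$\pi(\gamma)\propto\lambda_n^{|\gamma|}(1-\lambda_n)^{K_n-|\gamma|}I[|\gamma|\le\bar r_n],\qquad \beta_\gamma\mid\gamma\sim N(0,V_\gamma),$$

where each $V_\gamma$ is positive definite. Writing $\mathrm{ch}_1$ for the largest eigenvalue, set

$$B(r_n)=\max_{|\gamma|=r_n}\mathrm{ch}_1(V_\gamma^{-1}),\qquad \bar B(r_n)=\max_{|\gamma|=r_n}\mathrm{ch}_1(V_\gamma),\qquad \tilde B_n=\max_{1\le|\gamma|\le\bar r_n}\mathrm{ch}_1(V_\gamma).$$

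**4. Convergence results for the normal prior.** The error made by keeping only $r_n$ of the true coefficients is $\Delta(r_n)=\min_{|\gamma|=r_n}\sum_{j\notin\gamma}|\beta_j^*|$.

THEOREM 1. *Consider the framework of Section 2, including (2), with the prior of Section 3. Suppose that $\varepsilon_n\in(0,1]$, that $n\varepsilon_n^2\to\infty$, and that*

$$\bar r_n\ln(1/\varepsilon_n^2)\prec n\varepsilon_n^2,\qquad \bar r_n\ln K_n\prec n\varepsilon_n^2,\qquad \bar r_n\ln D\Big(\bar r_n\sqrt{n\varepsilon_n^2\tilde B_n}\Big)\prec n\varepsilon_n^2,\tag{4}$$

$$\Delta(r_n)\prec\varepsilon_n^2,\qquad B(r_n)\prec n\varepsilon_n^2,\qquad r_n\ln\bar B(r_n)\prec n\varepsilon_n^2.\tag{5}$$

*Then, with $c_1=3/16$:*

(i) $P^*\{\pi[d(p,p^*)\le\varepsilon_n\mid D^n]\ge1-e^{-c_1n\varepsilon_n^2/2}\}\to1$;

(ii) $P^*\{\pi[d(p,p^*)>\varepsilon_n\mid D^n]\ge e^{-c_1n\varepsilon_n^2/2}\}\le e^{-c_1n\varepsilon_n^2/2}$ *for all large $n$;*

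(iii) $E^*\pi[d(p,p^*)>\varepsilon_n\mid D^n]\le e^{-c_1n\varepsilon_n^2}$ *for all large $n$.*

REMARK 1 (*Relation to the original statement*). This is Theorem 1 of [6] with an explicit constant. Two of the assumptions made there, that $1\prec r_n\prec K_n$ and that $K_n$ is nondecreasing, are not needed.

**5. General prior.** Fix a sequence $\varepsilon_n\in(0,1]$. The following two conditions are those of Section 7 of [6], and we keep their names.

CONDITION (N) (*Enough mass near the truth*). There are nonempty models $\gamma_n$ with $\sum_{j\notin\gamma_n}|\beta_j^*|\prec\varepsilon_n^2$ that have the following property. For each sufficiently small $\eta>0$ and all large $n$ (depending on $\eta$),

$$\pi(\gamma=\gamma_n)\ge e^{-n\varepsilon_n^2/8},\qquad \pi(\beta_\gamma\in M(\gamma_n,\eta)\mid\gamma=\gamma_n)\ge e^{-n\varepsilon_n^2/8}.\tag{6}$$

Here $M(\gamma_n,\eta)$ is the cube with center $(\beta_j^*)_{j\in\gamma_n}$ and half side $\eta\varepsilon_n^2/|\gamma_n|$.

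CONDITION (O) (*Little mass on large models or large coefficients*). There are $C_n>0$ and $\bar r_n\in[1,K_n)$ with

$$\bar r_n\ln(1/\varepsilon_n^2)\prec n\varepsilon_n^2,\qquad \bar r_n\ln K_n\prec n\varepsilon_n^2,\qquad \bar r_n\ln D(\bar r_nC_n)\prec n\varepsilon_n^2,\tag{7}$$

such that, for all large $n$,

$$\pi(|\gamma|>\bar r_n)\le e^{-4n\varepsilon_n^2},\qquad \pi(|\beta_j|>C_n\mid\gamma)\le e^{-4n\varepsilon_n^2}\quad\text{whenever }j\in\gamma,\ |\gamma|\le\bar r_n.\tag{8}$$

Since $K_n\ge2$, each of (4) and (7) implies $\bar r_n\prec n\varepsilon_n^2$.

THEOREM 2 (General prior). *Consider the framework of Section 2, including (2). Suppose that $\varepsilon_n\in(0,1]$, that $n\varepsilon_n^2\to\infty$, and that Conditions* (N) *and* (O) *hold. Then, for all large $n$,*

$$E^*\pi[d(p,p^*)>3\varepsilon_n\mid D^n]\le e^{-3n\varepsilon_n^2}.\tag{9}$$

*In particular, the three conclusions of Theorem 4 of* [6] *hold:*

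(i) $P^*\{\pi[d(p,p^*)\le4\varepsilon_n\mid D^n]\ge1-2e^{-n\varepsilon_n^2/4}\}\to1$;

(ii) $P^*\{\pi[d(p,p^*)>4\varepsilon_n\mid D^n]\ge2e^{-n\varepsilon_n^2/4}\}\le2e^{-n\varepsilon_n^2/4}$ *for all large $n$;*

(iii) $E^*\pi[d(p,p^*)>4\varepsilon_n\mid D^n]\le4e^{-n\varepsilon_n^2/2}$ *for all large $n$.*

**6. Proofs.** We begin with the Lipschitz bound. It is the only step that uses the exponential form of $f$.

PROPOSITION 1. *Assume (2). There are a constant $\Lambda>0$, depending only on $f$ and $B_0$, and events $G_n$ with $P^*(G_n^c)\le e^{-4n}$, such that on $G_n$*

$$|\ln L(\beta)-\ln L(\beta')|\le\Lambda nD(R)\,\frac{|\beta-\beta'|}{R}\tag{10}$$

*for all $R>0$ and all $\beta,\beta'$ with $|\beta|,|\beta'|\le R$.*

PROOF. The function $a$ is a homeomorphism of $\Re$ onto an open interval. So there is an $s>0$ such that $h_\pm=a^{-1}(a(h)\pm s)$ are defined and continuous in $h\in[-B_0,B_0]$. We have

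$$e^{\pm sy}f(y,h)=e^{b(h)-b(h_\pm)}f(y,h_\pm).$$

Integrating in $y$ and using $|x^T\beta^*|\le B_0$, we get

$$E^*(e^{sy}+e^{-sy})\le Q\equiv\max_{|h|\le B_0}\{e^{b(h)-b(h_+)}+e^{b(h)-b(h_-)}\}<\infty.\tag{11}$$

If $\psi\equiv0$, then $b$ is constant and $Q=2$. In that case (11) forces $y=0$, and hence $L\equiv1$, almost surely, so there is nothing to prove. We may therefore fix $h_0$ with $\psi(h_0)\ne0$.

Let $\kappa=(4+\ln Q)/s$ and $G_n=\{\sum_i|y^{(i)}|\le\kappa n\}$. Markov's inequality gives $P^*(G_n^c)\le Q^ne^{-s\kappa n}=e^{-4n}$. Since $\partial_h\ln f(y,h)=a'(h)\{y-\psi(h)\}$ and $|x^Tv|\le|v|$ for every $v$, the mean value theorem shows that on $G_n$

$$|\ln L(\beta)-\ln L(\beta')|\le nA(R)\{\kappa+\Psi(R)\}\,|\beta-\beta'|.$$

Now $RA(R)\Psi(R)\le D(R)$. Also, $RA(R)/D(R)$ is at most $1/|\psi(h_0)|$ if $R\ge|h_0|$, and at most $|h_0|A(|h_0|)$ otherwise. This proves (10). □

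PROOF OF THEOREM 2. Write $t=n\varepsilon_n^2$ and take $n$ large. Define

$$\Theta=\{(\gamma,\beta_\gamma):|\gamma|\le\bar r_n,\ |\beta_j|\le C_n\text{ for all }j\},\qquad F=\Theta\cap\{d(p_\beta,p^*)>3\varepsilon_n\}.$$

*Bounding the denominator.* Fix $\eta\in(0,1/2]$ small enough for Condition (N) and such that $2\eta\Lambda D(B_0+1)\le1/4$. By (6), the set $\{\gamma=\gamma_n,\ \beta_\gamma\in M(\gamma_n,\eta)\}$ has prior mass at least $e^{-t/4}$. Its points satisfy

$$|\beta-\beta^*|\le\eta\varepsilon_n^2+\sum_{j\notin\gamma_n}|\beta_j^*|\le2\eta\varepsilon_n^2\le1.$$

Apply (10) with $\beta'=\beta^*$ and $R=B_0+1$. Since $L(\beta^*)=1$, on $G_n$ these points have $L(\beta)\ge e^{-t/4}$. Therefore

$$\int L\,d\pi\ge e^{-t/2}\qquad\text{on }G_n.\tag{12}$$

*Bounding the posterior of $\Theta^c$.* By (8) and a union bound, $\pi(\Theta^c)\le(1+\bar r_n)e^{-4t}$. Then (12), (3) and Fubini's theorem give

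$$E^*\{I_{G_n}\pi[\Theta^c\mid D^n]\}\le e^{t/2}\pi(\Theta^c)\le(1+\bar r_n)e^{-7t/2}.\tag{13}$$

*Bounding the posterior of $F$.* Let $R=\bar r_nC_n$, so that $|\beta|\le R$ on $\Theta$, and let $m=\lceil2\Lambda D(R)/\varepsilon_n^2\rceil$. For each model with $|\gamma|\le\bar r_n$, cut the cube $[-C_n,C_n]^{|\gamma|}$ into $m^{|\gamma|}$ equal subcubes. The total number of subcubes is at most

$$\sum_{0\le k\le\bar r_n}(K_nm)^k\le N\equiv(1+K_nm)^{\bar r_n}.$$

By (7),

$$\ln N\le\bar r_n\ln\{(2\Lambda+2)K_nD(R)/\varepsilon_n^2\}\prec t.$$

Each subcube has $\ell_1$ diameter at most $2R/m$. So on $G_n$, by (10), $\ln L$ varies by at most $t$ within a subcube.

Form a nonrandom set $W$ by choosing one point of $F$ from each subcube that meets $F$. On $G_n$, (12) gives

$$\pi[F\mid D^n]\le e^{t/2}\int_FL\,d\pi\le e^{3t/2}\sum_{v\in W}L(v).$$

A probability is at most its square root, and the square root is subadditive. Since $d(p_v,p^*)>3\varepsilon_n$ for $v\in W$, it follows from (3) that

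$$E^*\{I_{G_n}\pi[F\mid D^n]\}\le e^{3t/4}\sum_{v\in W}E^*L(v)^{1/2}\le Ne^{3t/4-9t/2}=Ne^{-15t/4}.\tag{14}$$

Adding $P^*(G_n^c)$, (13) and (14), we obtain

$$E^*\pi[d(p,p^*)>3\varepsilon_n\mid D^n]\le e^{-4n}+(1+\bar r_n)e^{-7t/2}+Ne^{-15t/4}.$$

This is at most $e^{-3t}$ for large $n$, because $n\ge t\to\infty$, $\bar r_n\prec t$ and $\ln N\prec t$. Thus (9) holds, and so does (iii). Markov's inequality turns (iii) into (ii), and (i) follows from (ii). □

PROOF OF THEOREM 1. Again write $t=n\varepsilon_n^2$. We check Conditions (O) and (N) for the rate $\varepsilon_n'=\varepsilon_n/4$, for which $n(\varepsilon_n')^2=t/16$.

*Checking Condition* (O). Take $C_n=(t\tilde B_n)^{1/2}$. Then (7) follows from (4) and $\bar r_n\prec t$. Models larger than $\bar r_n$ have prior mass zero. In the other models, each selected $\beta_j$ is a centered normal variable with variance at most $\tilde B_n$. Hence, for large $n$,

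$$\pi(|\beta_j|>C_n\mid\gamma)\le2e^{-t/2}\le e^{-t/4}=e^{-4n(\varepsilon_n')^2}.$$

*Checking Condition* (N). Let $\gamma_n$ attain the minimum in $\Delta(r_n)$, so that $\sum_{j\notin\gamma_n}|\beta_j^*|\prec(\varepsilon_n')^2$ by (5). The normalizing sum for $\pi(\gamma)$ is at most 1, and

$$(1-\lambda_n)^{-(K_n-r_n)}=\Big(1+\frac{r_n}{K_n-r_n}\Big)^{K_n-r_n}\le e^{r_n}.$$

Therefore $-\ln\pi(\gamma_n)\le r_n\ln K_n+r_n\prec t$.

Now fix $\eta\in(0,1]$. For the rate $\varepsilon_n'$, the cube $M=M(\gamma_n,\eta)$ has volume $\{\eta\varepsilon_n^2/(8r_n)\}^{r_n}$, and its points have Euclidean norm at most $B_0+1$. Bounding the normal density from below on $M$ gives

$$-\ln\pi(\beta_\gamma\in M\mid\gamma=\gamma_n)\le\frac{r_n}{2}\ln\{2\pi\bar B(r_n)\}+\frac{(B_0+1)^2}{2}B(r_n)+r_n\ln\frac{8r_n}{\eta\varepsilon_n^2}.$$

The right side is $o(t)$ by (4), (5) and $r_n\le\bar r_n<K_n$. So both inequalities in (6) hold for the rate $\varepsilon_n'$ when $n$ is large.

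Since $3\varepsilon_n'\le\varepsilon_n$, the bound (9) yields (iii) with $c_1=3/16$. As before, (ii) and (i) follow by Markov's inequality. □

**7. Discussion.** General posterior convergence theorems work with Hellinger balls of radius comparable to $\varepsilon_n$. The observed likelihood can vary greatly over such a ball, which is why a test, a martingale or a bracketing argument is brought in. We use much smaller cells, on which the log likelihood varies by at most $n\varepsilon_n^2$, so that one point can stand for the whole cell. The logarithm of the number of cells is at most of order $\bar r_n\ln\{K_nD(\bar r_nC_n)/\varepsilon_n^2\}$, and this is exactly the quantity that Condition (O) makes negligible. Likewise, Condition (N) puts prior mass within $\ell_1$ distance of order $\varepsilon_n^2$ of $\beta^*$, which is the scale at which a first-order bound suffices for the denominator.

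The argument depends on this parametric structure. It does not replace the general theory in nonparametric problems, where refining the cover in this way can worsen the rate by more than a logarithm. We have also not treated two extensions in [6] that lie outside its Theorems 1 and 4: the unknown dispersion of its Remark 3 and the unbounded Gaussian covariates of its Theorem 3.

## REFERENCES

[1] Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27** 536–561.

[2] Birgé, L. (2014). About the non-asymptotic behaviour of Bayes estimators. arXiv:1402.3695.

[3] Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

[4] Jeong, S. and Ghosal, S. (2021). Posterior contraction in sparse generalized linear models. *Biometrika* **108** 367–379.

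[5] Jiang, W. (2006). On the consistency of Bayesian variable selection for high dimensional binary regression and classification. *Neural Comput.* **18** 2762–2776.

[6] Jiang, W. (2007). Bayesian variable selection for high dimensional generalized linear models: Convergence rates of the fitted densities. *Ann. Statist.* **35** 1487–1511.

[7] Jiang, W. (2014). Some simple formulas for posterior convergence rates. *International Scholarly Research Notices* **2014** Article ID 469340.

[8] Lee, J., Chae, M. and Martin, R. (2024). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.

[9] Ohnishi, Y. and Li, F. (2026). Bayesian change-plane regression. arXiv:2604.23851.

[10] Shen, X. and Wasserman, L. (2001). Rates of convergence of posterior distributions. *Ann. Statist.* **29** 687–714.

[11] Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20** 595–601.

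[12] Walker, S. G. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32** 2028–2043.

[13] Walker, S. G., Lijoi, A. and Prünster, I. (2007). On rates of convergence for posterior distributions in infinite-dimensional models. *Ann. Statist.* **35** 738–746.

[14] Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23** 339–362.

[15] Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.* **34** 2180–2210.
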